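\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{\sigma^{(n)}_{\min}}
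\newcommand{\smax}{\sigma^{(n)}_{\max}}

\title[Extremal singular values of random circulant matrices]{A short proof of the joint limit law for the extremal singular values of random circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a circulant matrix generated by i.i.d.\ real random variables with zero mean, unit variance and a finite moment of order $2+\delta$ for some $\delta>0$. A theorem of Barrera and Manrique-Mir\'on states that its smallest singular value and its normalized largest singular value converge jointly in distribution to independent Rayleigh and Gumbel variables. We give a short, self-contained proof. Both extremes are read off from one local limit theorem, which is proved by exponential tilting and the pigeonhole principle. No strong approximation theorem, Edgeworth expansion or Gaussian perturbation of the entries is used, and discrete entries need no separate treatment.
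\end{abstract}

\maketitle

\section{\textbf{Introduction}}

\subsection{\textbf{Singular values and condition number}}
The condition number $\kappa(\mathcal A)$ of a square matrix $\mathcal A$ is the ratio of its largest singular value to its smallest one, with $\kappa(\mathcal A)=\infty$ if $\mathcal A$ is singular. It bounds the factor by which a relative error in $b$ is amplified in the solution of $\mathcal Ax=b$. For matrices with independent and identically distributed (i.i.d.) Gaussian entries, its limit law was found by Edelman \cite{Edelman}. For other ensembles the two ends of the spectrum are usually studied with different tools: tail estimates for the largest singular value and small ball estimates for the smallest. For circulant matrices, as we shall see, one estimate serves both purposes.

\subsection{\textbf{Random circulant matrices}}
Given real random variables $\xi_0,\ldots,\xi_{n-1}$, let $\cC_n$ be the $n\times n$ matrix with entry $\xi_{(\ell-j)\bmod n}$ in position $(j,\ell)$. Put $\omega_n=\exp(2\pi\ii/n)$, where $\ii^2=-1$. The unitary Fourier matrix diagonalizes $\cC_n$, and the eigenvalues are
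\[
\lambda_k=\lambda^{(n)}_k=\sum_{j=0}^{n-1}\xi_j\,\omega_n^{jk},\qquad 0\le k<n.
\]
Hence the extremal singular values are
\[
\smin=\min_{0\le k<n}|\lambda_k|\qquad\text{and}\qquad\smax=\max_{0\le k<n}|\lambda_k|.
\]
Note that $\lambda_{n-k}=\overline{\lambda_k}$. If the $\xi_j$ are i.i.d.\ standard Gaussian, then the $\lambda_k$ with $0<k<n/2$ are independent, with common law
\begin{equation}\label{eq:gamma}
\gamma_n(\mathrm{d}w)=\frac{1}{\pi n}e^{-|w|^2/n}\dd w\ \text{ on }\CC,
\qquad\text{so that}\quad \gamma_n(|w|>r)=e^{-r^2/n}\ \text{ for }r\ge0.
\end{equation}
For other laws of $\xi_0$ these eigenvalues are in general dependent.

\subsection{\textbf{Main results}}
We work under the following assumption.

\begin{hyp}[Lyapunov condition]\label{hyp}
The random variables $(\xi_j)_{j\ge0}$ are real and i.i.d., $\EE\xi_0=0$, $\EE\xi_0^2=1$, and $\EE|\xi_0|^{2+\delta}<\infty$ for some $\delta>0$.
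\end{hyp}

Our aim is a new proof of the main theorem of Barrera and Manrique-Mir\'on \cite[Theorem~1.2]{BM}.

\begin{thm}[Joint limit law of the extremal singular values]\label{thm:main}
Suppose that Hypothesis~\ref{hyp} holds, and for $n\ge3$ set
\[
\fa_n=\sqrt{n\ln(n/2)},\qquad \fb_n=\frac12\sqrt{\frac{n}{\ln(n/2)}}.
\]
Then, for all $x\ge0$ and $y\in\R$,
\[
\lim_{n\to\infty}\PP\left(\smin\le x,\ \frac{\smax-\fa_n}{\fb_n}\le y\right)=R(x)G(y),
\]
where $R(x)=1-e^{-x^2/2}$ and $G(y)=\exp(-e^{-y})$.
\end{thm}

The Gumbel limit is, in the language of periodograms, a theorem of Davis and Mikosch \cite{DM}. Lin and Liu \cite{LL} later weakened its moment assumption. Both proofs rest on Einmahl's work \cite{Einmahl} on the multivariate Koml\'os--Major--Tusn\'ady approximation. The argument in \cite{BM} follows \cite{DM}: it truncates the entries, adds a Gaussian perturbation, imports a density estimate derived from \cite{Einmahl}, and removes the perturbation (see Remark~\ref{rem:smooth}).

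For the minimum alone, and assuming a finite third moment, Manrique \cite[Theorem~2.3]{Manrique} recently compared the law of $\smin$ with its Gaussian counterpart, with error $O((\ln n)^{-A})$ for every $A>0$. That argument uses characteristic functions and Jackson kernels on tori of growing dimension. The related problem of the minimum of $|\sum_j\xi_jz^j|$ over the whole unit circle is studied in \cite{KS,YZ,CN}. In particular, Cook and Nguyen \cite{CN} prove universality for sub-Gaussian coefficients by means of a local limit theorem with an Edgeworth expansion.

We deduce Theorem~\ref{thm:main} from Proposition~\ref{prop:llt}. It says that, once a few frequencies and an unlikely event are discarded, any fixed number of the $\lambda_k$, $0<k<n/2$, fall in a cube of fixed size with asymptotically the Gaussian probability. The cube may lie anywhere within distance $O(\sqrt{n\ln n})$ of the origin, a range that contains both extremes. Since the cubes do not shrink, the characteristic function has to be bounded only on compact sets. This is done by an elementary inequality, Lemma~\ref{lem:trig}. The proof gives no rate of convergence.

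Most of the devices are classical. The use of Bonferroni's inequalities is taken from \cite{DM,BM}, and the truncation level is essentially that of \cite{LL}. Exponential tilting is Cram\'er's method. Local limit theorems on sets of fixed size, proved with test functions of compact Fourier support, go back to Shepp \cite{Shepp} and Stone \cite{Stone}; our passage from such functions to cubes follows \cite[Chapter~10]{Breiman}. Setting aside frequencies with small denominators appears in \cite{KS,CN}, and \cite{CN} bounds characteristic functions by differencing. Lemma~\ref{lem:trig} is a one-difference version of that idea. The contribution of this paper is that lemma and the reduction of the whole theorem to a single local estimate.

The limit law of the condition number, also stated in \cite{BM}, follows at once.

\begin{cor}[Limit law of the condition number]\label{cor}
Under Hypothesis~\ref{hyp}, for every $z>0$,
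\[
\lim_{n\to\infty}\PP\left(\kappa(\cC_n)\le z\sqrt{\tfrac12 n\ln n}\right)=\exp(-z^{-2}).
\]
\end{cor}

\begin{rem}[On Gaussian smoothing]\label{rem:smooth}
There is a second reason, besides brevity, to avoid perturbing the entries. In the proof of Lemma~2.4 of \cite{BM} (arXiv version), each eigenvalue is moved by a Gaussian variable of variance $n\mathfrak s_n^2$, which tends to infinity for the sequence $\mathfrak s_n$ chosen there. These displacements are shown to be $o(\sqrt n)$ in probability, and Slutsky's theorem is then invoked. But $\smin$ is of order one, so this step, as written, does not transfer the law of the minimum to the unperturbed matrix. The proof below has no such step.
\end{rem}

\begin{rem}[On the moment assumption]
The moment of order $2+\delta$ is used only to obtain \eqref{eq:moment} below, where $\tau_n=\sqrt{n/\ln n}$. Splitting at $|\xi_0|=\sqrt{\tau_n}$ bounds the left side of \eqref{eq:moment} by $\tau_n^{-2}\big(\tau_n^{-1/2}+\EE[\xi_0^2\one_{\{|\xi_0|>\sqrt{\tau_n}\}}]\big)$. Hence, in Theorem~\ref{thm:main}, that moment can be replaced by the weaker condition of \cite{LL}, namely $\EE[\xi_0^2\one_{\{|\xi_0|>u\}}]=o(1/\ln u)$ as $u\to\infty$.
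\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:main}, $\smax/\sqrt{n\ln n}\to1$ in probability, and $\smin$ has the continuous limiting distribution function $R$. So the probability in question tends to $1-R(\sqrt2/z)=\exp(-z^{-2})$.
\end{proof}

Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}. Subsections~\ref{sub:remove}--\ref{sub:trig} give three short lemmas, Subsection~\ref{sub:llt} proves the local limit theorem, and Subsection~\ref{sub:end} concludes. Appendix~\ref{ap:tools} states the textbook facts that we use.

\section{\textbf{Local limit approximation}}\label{sec:proof}

We identify $\CC^d$ with $\R^{2d}$, with inner product $\ip{t}{u}=\operatorname{Re}\sum_s t_s\overline{u_s}$ and Euclidean norm $|\cdot|$. For integers $0<k_1<\cdots<k_d<n/2$, write
\[
v_j=(\omega_n^{jk_1},\ldots,\omega_n^{jk_d})\quad(j\in\mathbb Z),
\qquad
S=(\lambda_{k_1},\ldots,\lambda_{k_d})=\sum_{j=0}^{n-1}\xi_jv_j .
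\]
Then $|v_j|=\sqrt d$ and $v_{j+n}=v_j$. We have $\ip{t}{v_j}=\frac12\sum_s(t_s\omega_n^{-jk_s}+\overline{t_s}\,\omega_n^{jk_s})$, and the $2d$ numbers $\pm k_s$ are distinct modulo $n$. Parseval's identity therefore gives
\begin{equation}\label{eq:orth}
\sum_{j=0}^{n-1}\ip{h}{v_j}\ip{t}{v_j}=\frac n2\ip{h}{t}\qquad\text{for }h,t\in\CC^d.
\end{equation}
The \emph{order} of a frequency $k$ is the least $m\ge1$ with $\omega_n^{mk}=1$. At most $Q^2$ frequencies in $\{0,\ldots,n-1\}$ have order at most $Q$.

\subsection{\textbf{Removing the frequencies of small order}}\label{sub:remove}
Fix $x,y\in\R$ (a negative $x$ is allowed) and put
\[
r_n=\fa_n+\fb_ny,\qquad A_n=\{w\in\CC:\ |w|\le x\ \text{ or }\ |w|>r_n\}.
\]

\begin{lem}[Small orders are negligible]\label{lem:remove}
Under Hypothesis~\ref{hyp}, there are numbers $Q_n\to\infty$ with $Q_n\le n^{1/3}$ such that
\[
\PP(\lambda_k\in A_n\text{ for some $k$ of order at most }Q_n)\longrightarrow0.
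\]
\end{lem}

\begin{proof}
Let $p_n=\max_k\PP(\lambda_k\in A_n)$, and let $k=k(n)$ attain the maximum. Chebyshev's inequality gives $\PP(|\lambda_k|>r_n)\le n/r_n^2\to0$. The sum $\operatorname{Re}\lambda_k=\sum_j\xi_j\cos(2\pi jk/n)$ has variance $n/2$ or $n$, so $\PP(|\lambda_k|\le x)\to0$ by the central limit theorem (Lemma~\ref{lem:clt}). Thus $p_n\to0$. Take $Q_n=(p_n+1/n)^{-1/3}$. The probability in the statement is at most $Q_n^2p_n\le 1/Q_n$.
\end{proof}

\subsection{\textbf{Truncation}}
Set
\[
\tau_n=\sqrt{n/\ln n},\qquad
\Omega_n=\Big\{\max_{0\le j<n}|\xi_j|\le\tau_n\Big\},\qquad
M_n(\zeta)=\EE\big[e^{\zeta\xi_0}\one_{\{|\xi_0|\le\tau_n\}}\big].
\]

\begin{lem}[The truncated Laplace transform]\label{lem:laplace}
Suppose that Hypothesis~\ref{hyp} holds, and fix $d\in\N$ and $K>0$. Uniformly over complex $\zeta$ with $|\zeta|\le K/\tau_n$,
\begin{equation}\label{eq:M}
M_n(\zeta)=\exp\big(\zeta^2/2+o(1/n)\big).
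\end{equation}
Uniformly over $0<k_1<\cdots<k_d<n/2$ and $h,t\in\CC^d$ with $|h|,|t|\le K/\tau_n$,
\begin{equation}\label{eq:laplace}
\EE\big[e^{\ip{h}{S}+\ii\ip{t}{S}}\one_{\Omega_n}\big]
=\exp\Big(\frac n4\big(|h|^2+2\ii\ip{h}{t}-|t|^2\big)+o(1)\Big).
\end{equation}
Moreover, with probability tending to one, $\Omega_n$ occurs and $|\lambda_k|\le3\sqrt{n\ln n}$ for all $0<k<n/2$.
\end{lem}

\begin{proof}
We may assume that $\delta\le1$. Then $\min(u^2,u^3)\le u^{2+\delta}$ for $u\ge0$, and $\tau_n^{-2-\delta}=o(1/n)$. Hence
\begin{equation}\label{eq:moment}
\EE\min\big(|\xi_0/\tau_n|^2,|\xi_0/\tau_n|^3\big)=o(1/n).
\end{equation}
For $a\in\R$ and $|\zeta|\le K/\tau_n$ we have
\[
\big|e^{\zeta a}\one_{\{|a|\le\tau_n\}}-1-\zeta a-\zeta^2a^2/2\big|\le C_K\min\big(|a/\tau_n|^2,|a/\tau_n|^3\big),
\]
by Taylor's formula if $|a|\le\tau_n$ and by the triangle inequality otherwise. So $M_n(\zeta)=1+\zeta^2/2+o(1/n)$, which gives \eqref{eq:M} because $|\zeta|^4=o(1/n)$. The left side of \eqref{eq:laplace} equals $\prod_jM_n(\ip{h}{v_j}+\ii\ip{t}{v_j})$. Thus \eqref{eq:laplace} follows from \eqref{eq:orth} and \eqref{eq:M}, the latter with $2K\sqrt d$ in place of $K$.

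Taking $h=t=0$ shows that $\PP(\Omega_n)\to1$. If $|\lambda_k|>3\sqrt{n\ln n}$, then $\ip{h}{\lambda_k}>8\ln n$ for one of the four values $h=\pm4/\tau_n$, $\pm4\ii/\tau_n$. By Markov's inequality and \eqref{eq:laplace} with $d=1$ and $t=0$, the probability that this happens together with $\Omega_n$ is $O(n^{-8}n^4)$. A union bound over $0<k<n/2$ finishes the proof.
\end{proof}

\subsection{\textbf{A trigonometric inequality}}\label{sub:trig}
The next lemma is deterministic. It is the reason why the law of $\xi_0$ needs no regularity.

\begin{lem}[Quadratic lower bound on compact sets]\label{lem:trig}
For every $d\in\N$ and $T\ge1$ there are $Q,c>0$, depending only on $d$ and $T$, with the following property. If $0<k_1<\cdots<k_d<n/2$ all have order greater than $Q$, then
\[
D(t):=\sum_{j=0}^{n-1}\sin^2\ip{t}{v_j}\ \ge\ cn|t|^2\qquad\text{for all }t\in\CC^d\text{ with }|t|\le T.
\]
\end{lem}

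\begin{proof}
Since $\sin^2a\ge a^2/2$ for $|a|\le1$, identity \eqref{eq:orth} gives
\begin{equation}\label{eq:small}
D(t)\ge n|t|^2/4\qquad\text{if }|t|\le d^{-1/2}.
\end{equation}
We reduce the general case to this one. Let $U=\operatorname{diag}(\omega_n^{k_1},\ldots,\omega_n^{k_d})$. This unitary matrix maps $v_j$ to $v_{j+1}$, so $D(Ut)=D(t)$. As $\sin^2(a-b)\le2\sin^2a+2\sin^2b$, it follows that
\begin{equation}\label{eq:diff}
D(t-U^pt)\le4D(t)\qquad\text{for all }p\in\mathbb Z.
\end{equation}

Let $\eta=1/(2T\sqrt d)$, and cover the torus $\{u\in\CC^d:|u_1|=\cdots=|u_d|=1\}$ by $Q=Q(d,T)$ sets of diameter at most $\eta$. Two of $v_0,\ldots,v_Q$ lie in the same set. Hence $U^m-I$ has operator norm at most $\eta$ for some $1\le m\le Q$. The orders exceed $Q$, so the diagonal entries of $U^m$ are $n$-th roots of unity other than $1$, and $\sum_{\ell=0}^{n-1}U^{m\ell}=0$.

Now let $0<|t|\le T$ and $t^{(\ell)}=t-U^{m\ell}t$ for $0\le\ell<n$. This sequence starts at $0$ and has steps of length at most $\eta|t|$. Its average is $t$, so some term has norm at least $|t|$. The first term of norm at least $\eta|t|$ therefore exists, and it satisfies $|t^{(\ell)}|\le2\eta|t|\le d^{-1/2}$. By \eqref{eq:diff} and \eqref{eq:small},
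\[
4D(t)\ge D(t^{(\ell)})\ge n\eta^2|t|^2/4.\qedhere
\]
\end{proof}

\subsection{\textbf{The local limit theorem}}\label{sub:llt}
Recall the Gaussian measure $\gamma_n$ from \eqref{eq:gamma}.

\begin{prop}[Gaussian approximation on cubes of fixed size]\label{prop:llt}
Suppose that Hypothesis~\ref{hyp} holds. Fix $d\in\N$, $K>0$, $0<\varepsilon\le1$ and a sequence $Q_n\to\infty$, and let $B=[0,\varepsilon)^{2d}$. Then
\[
\PP\big(\{S\in z+B\}\cap\Omega_n\big)=(1+o(1))\,\gamma_n^{\otimes d}(z+B),
\]
uniformly over $z\in\CC^d$ with $|z|\le K\sqrt{n\ln n}$ and over frequencies $0<k_1<\cdots<k_d<n/2$ of order greater than $Q_n$.
\end{prop}

\begin{proof}
It suffices to prove the estimate along an arbitrary sequence of admissible points $z$ and frequencies. Put $h=2z/n$, so that $|h|\le2K/\tau_n$. Define a probability measure $\tP$ by
\[
\mathrm d\tP=Z^{-1}e^{\ip{h}{S}}\one_{\Omega_n}\dd\PP,
\]
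where $Z$ is the normalizing constant. Let $X=S-z$ and $\varphi(t)=\tE e^{\ii\ip{t}{X}}$. By \eqref{eq:laplace},
\begin{equation}\label{eq:clt}
Z=e^{|z|^2/n+o(1)}\qquad\text{and}\qquad\varphi(t/\sqrt n)\longrightarrow e^{-|t|^2/4}\quad\text{for each }t\in\CC^d.
\end{equation}

\smallskip
\emph{Step 1: domination.} We claim that for each $T\ge1$ there is $c'>0$ such that, for large $n$,
\begin{equation}\label{eq:dom}
|\varphi(t)|\le e^{-c'n|t|^2}\qquad\text{whenever }|t|\le T.
\end{equation}
Since $\xi_0$ is not constant, we can fix $L\ge1$ such that $Y=\frac12(\xi_0-\xi_1)\one_{\{|\xi_0|,|\xi_1|\le L\}}$ has $\EE Y^2>0$. Under $\tP$ the variables $\xi_0,\ldots,\xi_{n-1}$ are independent, and $\xi_j$ has density
\[
g_j(a)=e^{\ip{h}{v_j}a}\one_{\{|a|\le\tau_n\}}\big/M_n(\ip{h}{v_j})
\]
with respect to its original law. By \eqref{eq:M}, $g_j(a)\to1$ uniformly in $j$ and $|a|\le L$. So for large $n$, all $j$ and all $b\in\R$,
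\[
1-\big|\tE e^{\ii b\xi_j}\big|^2
=2\,\EE\Big[g_j(\xi_0)g_j(\xi_1)\sin^2\frac{b(\xi_0-\xi_1)}2\Big]\ge\EE\sin^2(bY).
\]
Take $b=\ip{t}{v_j}$, use $1-u\le e^{-u}$, and multiply over $j$. Since $|Yt|\le LT$ and $Q_n\to\infty$, Lemma~\ref{lem:trig} with $LT$ in place of $T$ gives, for large $n$,
\[
|\varphi(t)|^2\le\exp\big(-\EE D(Yt)\big)\le\exp\big(-cn|t|^2\,\EE Y^2\big).
\]
This proves \eqref{eq:dom}.

\smallskip
\emph{Step 2: Fourier inversion.} In real coordinates on $\R^{2d}$, consider the Fej\'er pair
\[
\Delta(t)=\prod_{s=1}^{2d}(1-|t_s|)_+,\qquad
f(u)=\int e^{\ii\ip{t}{u}}\Delta(t)\dd t=\prod_{s=1}^{2d}\Big(\frac{\sin(u_s/2)}{u_s/2}\Big)^2,
\]
where $a_+=\max(a,0)$. For fixed $\theta\in\R^{2d}$, Fubini's theorem and a change of variables give
\[
(\pi n)^d\,\tE\big[f(X)e^{\ii\ip{\theta}{X}}\big]
=\pi^d\int\Delta\Big(\frac t{\sqrt n}-\theta\Big)\,\varphi\Big(\frac t{\sqrt n}\Big)\dd t .
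\]
By \eqref{eq:dom} with $T=|\theta|+\sqrt{2d}$, the integrand is at most $e^{-c'|t|^2}$ in modulus. By \eqref{eq:clt} and dominated convergence, the right side tends to
\[
\pi^d\Delta(\theta)\int e^{-|t|^2/4}\dd t=(2\pi)^{2d}\Delta(\theta)=\int f(u)e^{\ii\ip{\theta}{u}}\dd u .
\]
By L\'evy's continuity theorem (Lemma~\ref{lem:levy}), the finite measures $(\pi n)^df(u)\,\tP(X\in\mathrm du)$ converge weakly to $f(u)\dd u$. As $f>0$ on the closure of $B$, the function equal to $1/f$ on $B$ and to $0$ elsewhere is bounded and almost everywhere continuous. Integrating it gives
\[
(\pi n)^d\,\tP(X\in B)\longrightarrow\varepsilon^{2d}.
\]

\smallskip
\emph{Step 3: removing the tilt.} Uniformly for $u\in B$, we have $\ip{h}{z+u}=2|z|^2/n+o(1)$ and $|z+u|^2/n=|z|^2/n+o(1)$. Therefore
\begin{align*}
\PP\big(\{S\in z+B\}\cap\Omega_n\big)&=Z\,\tE\big[e^{-\ip{h}{z+X}}\one_{\{X\in B\}}\big]\\
&=(1+o(1))\,\frac{\varepsilon^{2d}e^{-|z|^2/n}}{(\pi n)^d}
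=(1+o(1))\,\gamma_n^{\otimes d}(z+B).\qedhere
\end{align*}
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm:main}}}\label{sub:end}
It remains to sum over cubes and apply inclusion--exclusion.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that, for all $x,y\in\R$,
\begin{equation}\label{eq:goal}
\PP\big(\smin>x,\ \smax\le r_n\big)\longrightarrow e^{-\mu},\qquad\text{where }\mu=\tfrac12x_+^2+e^{-y}.
\end{equation}
Subtracting \eqref{eq:goal} for a given $x\ge0$ from \eqref{eq:goal} for $x=-1$ then yields the theorem.

Take $Q_n$ from Lemma~\ref{lem:remove}, and let $\cK_n$ be the set of frequencies $0<k<n/2$ of order greater than $Q_n$. It has $n/2+O(n^{2/3})$ elements. For $a\in\R$ let
\[
W_n(a)=\{w:|w|\le x+a\}\cup\{w: r_n-a<|w|\le3\sqrt{n\ln n}+a\}\subset\CC,
\]
and let $E_k=\{\lambda_k\in W_n(0)\}\cap\Omega_n$. The event in \eqref{eq:goal} says that no $\lambda_k$ lies in $A_n$. Once $Q_n\ge2$, every $k$ of order greater than $Q_n$ has $k\in\cK_n$ or $n-k\in\cK_n$. Since $|\lambda_{n-k}|=|\lambda_k|$, Lemma~\ref{lem:remove} and the last assertion of Lemma~\ref{lem:laplace} give
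\begin{equation}\label{eq:reduce}
\PP\big(\smin>x,\ \smax\le r_n\big)=1-\PP\Big(\bigcup_{k\in\cK_n}E_k\Big)+o(1).
\end{equation}

For fixed $a$ we have $(r_n-a)^2/n=\ln(n/2)+y+o(1)$. Hence, by \eqref{eq:gamma},
\begin{equation}\label{eq:mass}
n\,\gamma_n(W_n(a))\longrightarrow(x+a)_+^2+2e^{-y}.
\end{equation}
Fix $d\in\N$ and $0<\varepsilon\le1$, and tile $\CC$ by a grid of translates of $[0,\varepsilon)^2$. Let $W^-$ be the union of the squares contained in $W_n(0)$, and $W^+$ the union of those that meet it. Then
\[
W_n(-2\varepsilon)\subset W^-\subset W_n(0)\subset W^+\subset W_n(2\varepsilon).
\]
The sets $(W^\pm)^d$ are disjoint unions of cubes $z+[0,\varepsilon)^{2d}$, with $|z|\le4\sqrt{dn\ln n}$ for large $n$. Summing Proposition~\ref{prop:llt} over these cubes, we obtain, uniformly over $k_1<\cdots<k_d$ in $\cK_n$,
\[
(1+o(1))\,\gamma_n(W_n(-2\varepsilon))^d\le\PP(E_{k_1}\cap\cdots\cap E_{k_d})\le(1+o(1))\,\gamma_n(W_n(2\varepsilon))^d .
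\]
There are $(1+o(1))(n/2)^d/d!$ such tuples. Sum over them, let $n\to\infty$ using \eqref{eq:mass}, and then let $\varepsilon\to0$. This gives
\[
\sum_{\substack{k_1<\cdots<k_d\\ k_1,\ldots,k_d\in\cK_n}}\PP(E_{k_1}\cap\cdots\cap E_{k_d})\longrightarrow\frac{\mu^d}{d!}\qquad\text{for every }d\in\N.
\]
By Bonferroni's inequalities (Lemma~\ref{lem:bonf}), $\PP(\bigcup_{k\in\cK_n}E_k)\to1-e^{-\mu}$. Together with \eqref{eq:reduce}, this proves \eqref{eq:goal}.
\end{proof}

\appendix
\section{\textbf{Tools}}\label{ap:tools}
We record three textbook facts in the form used above.

\begin{lem}[Central limit theorem for bounded weights]\label{lem:clt}
Let $(\xi_j)$ be real and i.i.d.\ with zero mean and unit variance. Let $c_{n,j}\in[-1,1]$ satisfy $s_n^2=\sum_{j<n}c_{n,j}^2\to\infty$. Then $s_n^{-1}\sum_{j<n}c_{n,j}\xi_j$ converges in distribution to a standard Gaussian variable.
\end{lem}

This is a case of Lindeberg's theorem \cite[Chapter~15]{Klenke}, since the Lindeberg sum is at most $\EE[\xi_0^2\one_{\{|\xi_0|>\varepsilon s_n\}}]$.

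\begin{lem}[L\'evy's continuity theorem]\label{lem:levy}
Let $\nu_n$ and $\nu\neq0$ be finite positive measures on $\R^m$, and suppose that the Fourier transform of $\nu_n$ converges pointwise to that of $\nu$. Then $\nu_n\to\nu$ weakly, and $\int g\dd\nu_n\to\int g\dd\nu$ for every bounded Borel function $g$ that is continuous $\nu$-almost everywhere.
\end{lem}

The total masses converge, so this reduces to the case of probability measures; see \cite[Chapters~13 and~15]{Klenke}.

\begin{lem}[Bonferroni's inequalities]\label{lem:bonf}
For finitely many events $E_k$, let $\Sigma_d=\sum_{k_1<\cdots<k_d}\PP(E_{k_1}\cap\cdots\cap E_{k_d})$. Then, for every $\ell\in\N$,
\[
\sum_{d=1}^{2\ell}(-1)^{d-1}\Sigma_d\le\PP\Big(\bigcup_kE_k\Big)\le\sum_{d=1}^{2\ell-1}(-1)^{d-1}\Sigma_d .
\]
In particular, if the events depend on $n$ and $\Sigma_d\to\mu^d/d!$ for each $d$, then $\PP(\bigcup_kE_k)\to1-e^{-\mu}$.
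\end{lem}

The inequalities are in \cite[Chapter~1]{LinBai}. For the last assertion, let $n\to\infty$ and then $\ell\to\infty$.

\end{document}
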